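# Geometric grid codes attain Shannon capacity, with applications to analogue grid cell decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The grid cell code represents a location by its phases modulo a set of periods, which in rodents are close to a geometric progression. Suppose each phase is seen through a fixed population of noisy neurons with capacity $C$. We show that a progression with ratio $r$ has a sharp decoding threshold at $r=e^C$, for all $r$ outside a set of Hausdorff dimension zero. Below the threshold, $N$ modules locate any point in an interval of length $r^N$, in polynomial time, with an error that does not grow with $N$. We also determine the information rate of every algebraic ratio. The proofs reduce decoding to Shmerkin's theorem on self-similar measures. As an application, we answer a question of Fiete, Schwab and Tran. After an arbitrarily small change of its periods, any analogue grid code with bounded periods can be decoded at any rate below capacity by $O(N)$ binary neurons, or by $O(N\log N)$ noisy ones.

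## 1 Introduction

Grid cells fire periodically as an animal moves [2]. They fall into modules, each with its own period, and successive periods have a ratio of about 1.4 [3]. Each module reports one noisy phase. Two basic questions are how large a range these phases represent reliably, and whether a network of modest size can read them.

One line of work treats the phases as a residue number system. Modules with comparable periods can represent a range exponential in their number [4, 6], at a finite information rate [5]. The neural readouts proposed for this analogue code use one cell per location [5, 7], which is exponentially many. Fiete, Schwab and Tran [1] argued that the neurons of the decoder must be counted too. They built a small decoder for a discrete code whose periods grow with the number of modules, and asked for a corresponding theorem for the analogue code with bounded periods. Self-decoding binary networks of finite rate were found later [8], but they do not decode grid phases.

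A second line of work takes the periods to be geometric and decodes one scale at a time [9, 10, 11]. Coding theorists know integer-ratio versions as shift-map codes [12]. Decoding is then easy, but at a fixed noise level it fails at each scale with constant probability. Reliability is restored by adding more neurons to every module as the range grows, which sends the rate to zero. In phase estimation and sparse Fourier sampling, specially randomized frequencies give efficient algorithms using $O(\log R\,\log^* R)$ or $O(\log R)$ samples for a range $R$ [13, 14]. These results do not reach capacity, and do not concern a fixed progression.

In this work we show that the geometric progression needs no added redundancy. For a typical ratio, the fine modules already act as checks on the coarse ones, and the checks are strong enough to reach the Shannon limit. One noisy binary neuron per module is enough. To our knowledge, no geometric grid code was previously known to attain capacity, even with an unrestricted decoder.

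The code behaves like a random convolutional code [15], and its error tail is of the kind studied in anytime coding [16]. However, it has a single real parameter, so there is no ensemble of independent codewords to average over. We instead bound the probability of confusing two locations by a function with small nonnegative Fourier coefficients. The number of confusable locations then becomes a small-ball probability for a self-similar measure, to which Shmerkin's theorem [17] applies. The link between lacunary sums and integer relations among their frequencies is classical; see [20].

## 2 Background

Write $\mathbb T=\mathbb R/\mathbb Z$ and $e(t)=e^{2\pi it}$, and let $\|t\|$ be the distance from $t$ to the nearest integer. Logarithms are natural. The letter $K$ denotes constants that may change from line to line and never depend on the number of modules.

*The analogue grid code.* As in [1], space is one-dimensional. A module at phase $\theta\in\mathbb T$ gives a response $y$ in a finite set with probability $W(y|\theta)$. We assume that $W$ is positive and Lipschitz in $\theta$, so that for some $\Lambda$,
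$$|\log W(y|\theta)-\log W(y|\theta')|\le\Lambda\|\theta-\theta'\|.$$
Put $\widehat W_y(h)=\int W(y|\theta)e(-h\theta)\,d\theta$. The *spectrum* $\mathcal S$ of the channel is the set of integers $h$ with $\widehat W_y(h)\ne0$ for some $y$. We assume $1\in\mathcal S$, which says that a population vector carries some information about the phase.

Module $i$ has a period $\lambda_i$ and an offset $\alpha_i$. The offsets are independent, uniform on $\mathbb T$, and known to the decoder. At location $x$, the responses $Y_i$ are drawn independently from $W(\cdot\,|\,x/\lambda_i+\alpha_i)$. Probabilities refer to offsets and responses together. The offsets only symmetrize the channel, and do not affect differences between codewords.

This model covers any finite population of binary neurons with Lipschitz tuning curves and positive failure probability, provided $1\in\mathcal S$. Our decoders also apply to additive Gaussian phase noise without offsets. There the decoder adds its own offsets and quantizes, losing as little capacity as it wishes.

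*Information rate.* The capacity of a module is $C=I(\Theta;Y)$, with $\Theta$ uniform on $\mathbb T$. For $x$ uniform on an interval and any $N$ periods,
$$I(x;Y|\alpha)\le\sum_i I(x,\alpha_i;Y_i)=NC. \tag{1}$$
Suppose a set determined by $(Y,\alpha)$ occupies at most a fraction $w$ of the interval and contains $x$ with probability $P$. Fano's inequality gives
$$I(x;Y|\alpha)\ge P\log(1/w)-\log2. \tag{2}$$
So no choice of periods gives a ratio of range to error larger than $e^{(C+o(1))N}$.

*Self-similar measures.* Let $\Delta$ be a finitely supported probability measure on $\mathbb R$, and let $0<\gamma<1$. Let $\nu$ be the law of $\sum_{n\ge0}\gamma^n\chi_n$, where the $\chi_n$ are independent with law $\Delta$. The pair $(\Delta,\gamma)$ is *exponentially separated* if there is $a>0$ with the following property. For infinitely many $n$, every nonzero polynomial $P$ of degree at most $n$ with coefficients in $\operatorname{supp}\Delta-\operatorname{supp}\Delta$ satisfies $|P(\gamma)|\ge a^n$.

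**Theorem 2.1** (Shmerkin [17, Theorem 6.2 and Lemma 1.7]). *Suppose $(\Delta,\gamma)$ is exponentially separated and no atom of $\Delta$ exceeds $p$. For every $0<s<\min(1,\log p/\log\gamma)$ there is $K$ such that $\nu(J)\le K|J|^s$ for all intervals $J$.*

The cited theorem computes the $L^q$ dimensions of $\nu$, and this form follows by taking $q$ large.

*Typical ratios.* The height of a polynomial is the largest absolute value of its coefficients. We call $r>1$ *typical* if it satisfies two conditions.

- **(S)** For every $H$ there is $a>0$ such that, for infinitely many $n$, every nonzero integer polynomial of degree less than $n$ and height at most $H$ satisfies $|P(1/r)|\ge a^n$.
- **(D)** For every integer $q\ge1$ there is $c>0$ such that $\sum_{i<n}\|ur^{qi}\|^2\ge cn$ for all large $n$ and all $u\in[1,r^q]$.

Typical ratios are transcendental, by (S). The next lemma is known. Its first part is due to Hochman [18] and its second is the Erdős–Kahane argument [19]. We recall the proofs.

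**Lemma 2.2.** *The ratios that are not typical form a set of Hausdorff dimension zero.*

*Proof.* For (S), fix $H$ and an interval $[a_0,a_1]\subset(0,1)$. Write $P=z^jP_0$ with $|P_0(0)|\ge1$, and note that $|P_0(z)|\le H/(1-|z|)$. By Jensen's formula, $P_0$ has at most $K$ zeros in the disc of radius $(1+a_1)/2$. Dividing them out and applying Harnack's inequality gives $|P_0|\ge K^{-1}d^K$ on $[a_0,a_1]$. Here $d$ is the distance to those zeros, capped at 1, and $K$ does not depend on $P$.

For small $\delta$, the set where $|P|<(a_0\delta)^n$ is therefore covered by $K$ intervals of length $O(\delta^{n/K})$. There are at most $(2H+1)^n$ polynomials. The points covered for infinitely many $n$ have dimension at most $K\log(2H+1)/\log(1/\delta)$, which tends to zero with $\delta$.

For (D), let $t=r^q$ range over $[t_0,t_1]\subset(1,\infty)$. Write $ut^i=m_i+\epsilon_i$, with $m_i$ the nearest integer. For all $i$ beyond a constant,
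$$|m_{i+2}-m_{i+1}^2/m_i|\le K\max(|\epsilon_i|,|\epsilon_{i+1}|,|\epsilon_{i+2}|).$$
So $m_i$ and $m_{i+1}$ leave boundedly many choices for $m_{i+2}$, and only one unless the maximum is at least $1/(2K)$. If $\sum_{i<n}\epsilon_i^2\le\delta n$, this happens for at most $12K^2\delta n$ indices. There are then $O(e^{\delta'n})$ possible sequences, where $\delta'\to0$ as $\delta\to0$. Each determines $t$ to within $O(t_0^{-n})$. The exceptional $t$ thus have dimension at most $\delta'/\log t_0$ for every $\delta$.

A countable union over $H$, $q$ and the intervals finishes the proof. ∎

## 3 Geometric grid codes at capacity

The *geometric grid code* has periods $\lambda_i=r^i$ for $1\le i\le N$, and range $[0,r^N]$.

**Theorem 3.1.** *Let $r$ be typical, and consider any channel with $\log r<C$. There are constants $K,c>0$ and a decoder $\hat x$ such that, for all $N$, all $x\in[0,r^N]$ and all $t\ge1$,*
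$$\mathbb P(|\hat x-x|>t)\le Kt^{-c}.$$
*For every $A$, the bound $Kt^{-c}+N^{-A}$ is achieved in time polynomial in $N$, given $O(N)$ digits of $r$. Conversely, if $\log r>C$, no decoder recovers a uniform $x$ to within $e^{o(N)}$ with probability tending to one.*

For example, let each module be one neuron that fires with probability $(1+a\cos2\pi\theta)/2$, where $0<a<1$. As $a\to1$, the threshold $e^C$ tends to $e/2\approx1.36$.

Some ratios must be excluded. If $r$ is an integer or any other Pisot number, then $\sum_{i\in\mathbb Z}\|r^i\|<\infty$. The responses to $x=0$ and $x=r^n$ then have a likelihood ratio bounded independently of $n$ and $N$. So the conclusion of Theorem 3.1 fails at every noise level.

The next theorem gives the exact information rate for algebraic ratios as well. For a finite set $B$ of integers, let $G_B$ be the closure in $\mathbb T^B$ of the line $\{(ur^i)_{i\in B}:u\in\mathbb R\}$. Let $I_B=I(\Theta;Y|\alpha)$, where $\Theta$ is Haar-distributed on $G_B$ and $Y$ is the response to the phases $\Theta+\alpha$. Write $I_b$ when $B=\{0,\dots,b-1\}$.

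The projection of $\Theta$ to any consecutive run of coordinates is again Haar, and the channel is memoryless. Hence $I_b$ is subadditive, and we can define
$$C_r=\lim_b I_b/b=\inf_b I_b/b .$$

**Theorem 3.2.** *Let $r>1$ be typical or algebraic, and let $x$ be uniform on $[0,r^N]$. Then*
$$\lim_{N\to\infty}\frac1N I(x;Y|\alpha)=\min(\log r,\,C_r).$$
*Moreover $C_r\le C$, with equality if and only if $r$ is not a root of a nonzero polynomial with coefficients in $\mathcal S$.*

The ratios $\sqrt2$ and $3/2$ are often suggested for the grid system. For the cosine neuron $\mathcal S=\{0,\pm1\}$, and both have $C_r=C$, since neither is an algebraic unit. If the tuning also contains second and third harmonics, both have $C_r<C$.

### Counting the locations that fit

Consider a *window* of $k$ consecutive modules, numbered $0,\dots,k-1$ from coarse to fine. Let $\beta_i$ be the true phase of module $i$, including its offset. For every $x$, the pairs $(\beta_i,Y_i)$ are independent and identically distributed, with $\beta_i$ uniform. A candidate location displaced by $u$ times the largest period predicts the phases $\beta+u\mathbf r$, where $\mathbf r=(r^i)_i$.

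Fix $0<\epsilon<1/2$, a large integer $\ell$, and a set $B\subset\{0,\dots,\ell-1\}$. Abbreviate $G=G_B$ and $I=I_B$, so that $0\le I\le\ell C$. The characters of $G$ are identified with the real numbers $\chi=\sum_{i\in B}h_ir^i$, $h_i\in\mathbb Z$. The character $\chi$ takes the value $e(\chi u)$ at $u\mathbf r$.

For phases $\theta$ and responses $y$ indexed by $B$, let $W(y|\theta)=\prod_iW(y_i|\theta_i)$ and
$$j(\theta,y)=\log\frac{W(y|\theta)}{\int_GW(y|\theta+g)\,dg}.$$
Then $\mathbb E\,j(\beta,Y)=I$. Changing one pair $(\theta_i,y_i)$ changes $j$ by at most $\Lambda$. By the Efron–Stein inequality, $j(\beta,Y)$ has variance at most $\Lambda^2\ell$.

Call the block of modules $B$ *regular* if $|j(\beta,Y)-I|\le\epsilon\ell$. For large $\ell$, it is regular with probability at least $1-\epsilon/2$. Say that $\theta$ *fits* the block if $j(\theta,Y)\ge I-3\epsilon\ell$.

**Lemma 3.3.** *There is an integer $H$, depending only on $\epsilon$ and $\Lambda$, and a finite sum $F(u)=\sum_\chi f_\chi e(\chi u)$ over distinct numbers $\chi=\sum_{i\in B}h_ir^i$ with $|h_i|\le H$, such that*
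$$0\le f_\chi\le2e^{-I+9\epsilon\ell},\qquad F(0)\le2e^{5\epsilon\ell},$$
*and, for every $u$,*
$$\mathbb P(\text{the block is regular and }\beta+u\mathbf r\text{ fits it})\le F(u).$$

*Proof.* Represent $\beta$ as $\alpha+\Theta$, with $\alpha$ uniform on $\mathbb T^B$ and $\Theta$ independent and Haar on $G$. Given $(\alpha,Y)$, the density of $\Theta$ on $G$ is $p(g)=\exp j(\alpha+g,Y)$. Let
$$T=\{g\in G:\ p(g)\ge e^{I-4\epsilon\ell}\}.$$
Its Haar measure satisfies $|T|\le e^{-I+4\epsilon\ell}$. For $v\in G$, define
$$A(v)=e^{I+\epsilon\ell}\,\mathbb E\,|T\cap(T-v)|.$$
Then $A(0)\le e^{5\epsilon\ell}$. Since $A$ is an average of autocorrelations,
$$\widehat A(\chi)=e^{I+\epsilon\ell}\,\mathbb E\,|\widehat{1_T}(\chi)|^2\in[0,\,e^{-I+9\epsilon\ell}].$$

Let $S=\{s\in G:\sum_i\|s_i\|\le\epsilon\ell/\Lambda\}$. Translation by $s\in S$ changes $\log p$ by at most $\epsilon\ell$. Suppose the block is regular and $\beta+v$ fits it. Then $p(\Theta)\le e^{I+\epsilon\ell}$, and both $\Theta$ and $\Theta+v+s$ lie in $T$. Integrating over $\Theta$ given $(\alpha,Y)$ shows that this event has probability at most $A(v+s)$, for every $s\in S$.

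It remains to remove the high frequencies of $A$. Let
$$\Phi(s)=Z^{-1}\prod_{i\in B}\cos^{2H}(\pi s_i),$$
normalized to be a probability density on $G$. The function $\cos^{2H}(\pi t)$ has nonnegative Fourier coefficients, supported on $|h|\le H$, and constant term at least $1/(2H+1)$. Hence $Z\ge(2H+1)^{-\ell}$ and $0\le\widehat\Phi\le1$.

Outside $S$ we have $\sum_i\|s_i\|^2\ge\epsilon^2\ell/\Lambda^2$. Since $\cos^2(\pi t)\le e^{-4\|t\|^2}$,
$$\int_{G\setminus S}\Phi\le\Big((2H+1)\,e^{-4H\epsilon^2/\Lambda^2}\Big)^{\ell}\le\frac12$$
once $H$ is large in terms of $\epsilon$ and $\Lambda$. The function $F(u)=2\int_GA(u\mathbf r+s)\Phi(s)\,ds$ has all the stated properties. ∎

Now take $k=m\ell$ and use the $m$ blocks $n\ell+B$, for $0\le n<m$. Let $\mathcal G$ be the event that at least $(1-\epsilon)m$ blocks are regular. By Hoeffding's inequality,
$$\mathbb P(\mathcal G^c)\le e^{-\epsilon^2m/2}. \tag{3}$$
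Say that $u$ *fits the window* if $\beta+u\mathbf r$ fits at least $(1-\epsilon)m$ blocks.

**Proposition 3.4.** *Suppose that $r$ satisfies (S), or that $r$ is algebraic and $B\subset[0,(1-\epsilon)\ell)$. Put $K_0=17+2C$. If $\ell$ is large enough, then for all $m$,*
$$\int_{-3}^{3}\mathbb P(\mathcal G,\ u\text{ fits the window})\,du\le K\exp\Big(-k\big[\min(\log r,\,I/\ell)-K_0\epsilon\big]\Big).$$

*Proof.* On the event in question, at least $(1-2\epsilon)m$ blocks are both regular and fitted. The blocks are independent, and block $n$ sees the displacement $ur^{n\ell}$. Put $\tau=e^{-I}\le1$. A union bound over sets of blocks gives
$$\mathbb P(\mathcal G,\ u\text{ fits})\le\sum_{|V|\ge(1-2\epsilon)m}\ \prod_{n\in V}F(ur^{n\ell})\le\tau^{-2\epsilon m}\prod_{n<m}\big(F(ur^{n\ell})+\tau\big).$$

Let $\Delta$ be the probability measure whose Fourier transform is $(F+\tau)/(F(0)+\tau)$. A regular block is fitted by $\beta$, so $F(0)\ge1/2$. For large $\ell$, every atom of $\Delta$ is therefore at most $e^{-I+10\epsilon\ell}$, and $F(0)+\tau\le e^{6\epsilon\ell}$. Let $X=\sum_{n<m}\chi_nr^{n\ell}$, where the $\chi_n$ are independent with law $\Delta$. We obtain
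$$\mathbb P(\mathcal G,\ u\text{ fits})\le e^{(6+2C)\epsilon k}\,\mathbb E\,e(uX),$$
and the right side is nonnegative for all real $u$.

Fix a multiple of a dilated Fejér kernel that is at least 1 on $[-3,3]$ and whose Fourier transform vanishes outside $[-1,1]$. Integrating against it bounds the integral in the proposition by
$$Ke^{(6+2C)\epsilon k}\,\mathbb P(|X|\le1). \tag{4}$$

Put $\gamma=r^{-\ell}$. Then $\gamma^{m-1}X$ has the law of the first $m$ terms of the series defining $\nu$, and the remaining terms are $O(\gamma^m)$. Thus $\mathbb P(|X|\le1)\le\nu([-K\gamma^m,K\gamma^m])$.

Suppose $(\Delta,\gamma)$ is exponentially separated. Define $s$ by $s\log r=\min(\log r,I/\ell)-11\epsilon$. Then $\mathbb P(|X|\le1)\le Kr^{-ks}$, by Theorem 2.1 if $s>0$ and trivially otherwise. With (4), this proves the proposition.

We must check separation. Consider a nonzero polynomial of degree at most $n$ in $\gamma$ whose coefficients are differences of atoms. Its value is $r^{\ell-1}P(1/r)$, where $P$ is a nonzero integer polynomial of degree less than $(n+1)\ell$ and height at most $2H$. If $r$ satisfies (S), separation follows.

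If $r$ is algebraic, Liouville's inequality gives an exponential lower bound whenever the value is nonzero. So it suffices to rule out a finite relation
$$\sum_{n\ge0}e_nr^{n\ell}=0,\qquad e_n=\sum_{i\in B}h_{n,i}r^i,\quad|h_{n,i}|\le2H,\quad e_0\ne0.$$
Let $v$ run over the places of $\mathbb Q(r)$, with local degrees $d_v$. Put $M=\prod_v\max(1,|r|_v)^{d_v}$. Then $M>1$, and $\prod_v\min(1,|r|_v)^{d_v}=1/M$ by the product formula.

- If $|r|_v\ge1$, the definition of $e_0$ gives $|e_0|_v\le c_v|r|_v^{(1-\epsilon)\ell}$.
- If $|r|_v<1$, the relation gives $|e_0|_v\le c_v|r|_v^{\ell}$.

Here $c_v=1$ at finite places and $c_v\le KH\ell$ at infinite ones, with $K$ depending only on $r$. The product formula for $e_0$ yields
$$1\le(KH\ell)^{\deg r}M^{-\epsilon\ell}.$$
Since $H$ does not depend on $\ell$, this is false for large $\ell$. ∎

### Proof of the information rate

We prove Theorem 3.2, starting with the lower bound. Take $B=\{0,\dots,\lfloor(1-\epsilon)\ell\rfloor-1\}$, so that $I_B/\ell\ge C_r-2\epsilon C$ for large $\ell$. Use the window of the $k=\ell\lfloor N/\ell\rfloor$ coarsest modules.

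Let $U$ be the set of locations in $[0,r^N]$ whose predicted phases fit at least $(1-\epsilon)m$ blocks. It is determined by $(Y,\alpha)$, and contains $x$ on $\mathcal G$. By (3), Proposition 3.4 and Markov's inequality, with probability tending to one $U$ contains $x$ and has relative length at most
$$\exp\big(-k\,[\min(\log r,C_r)-(K_0+2C+1)\epsilon]\big).$$
Replace $U$ by the empty set when it is longer, apply (2), and let $\epsilon\to0$.

There are two upper bounds. Given $\lfloor x\rfloor$, the phase of the module with period $r^i$ varies by at most $r^{-i}$. Hence
$$I(x;Y|\alpha)\le\log(r^N+1)+\Lambda\sum_{i\ge1}r^{-i}=N\log r+O(1).$$

Next, split the modules into runs of length $b$, starting from the coarse end. The information is at most the sum of the informations of the runs, plus $O(b)$ for the leftover modules. Before offsets, the phases of run $n$ are $ur^{nb}\mathbf r$, with $u$ uniform on $[0,1]$. Every nontrivial character has mean tending to zero as $n\to\infty$, so their law converges weakly to Haar measure on $G_{\{0,\dots,b-1\}}$. The response set is finite and $W$ is continuous, so the information of run $n$ tends to $I_b$. The upper limit of $I(x;Y|\alpha)/N$ is thus at most $I_b/b$ for every $b$.

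For the last assertion, let $p(y|\alpha)=\int_GW(y|\alpha+g)\,dg$ on a run of length $b$, and let $\bar p$ be its average over $\alpha$. From the definitions,
$$bC-I_b=\mathbb E_\alpha\,D\big(p(\cdot|\alpha)\,\big\|\,\bar p\big).$$
This vanishes exactly when $p(y|\alpha)$ is constant in $\alpha$ for every $y$. The Fourier coefficient of $p(y|\cdot)$ at $h\in\mathbb Z^b$ is $\prod_i\widehat W_{y_i}(h_i)$ if $\sum_ih_ir^i=0$, and is zero otherwise. So $I_b<bC$ exactly when some nonzero $h\in\mathcal S^b$ satisfies $\sum_i h_ir^i=0$. Since $C_r=\inf_b I_b/b$, the assertion follows. ∎

### Proof of the threshold

When $I/\ell\ge\log r$, Proposition 3.4 leaves about $e^{K_0\epsilon k}$ candidates at resolution $r^{-k}$. We remove the wrong ones by a standard device from list decoding, which is to check them against modules held in reserve.

**Proposition 3.5.** *Let $r$ be typical and $\log r<C$. There are $\kappa,c>0$ and, for all large $k$, a test on phases and responses in a window of length $k$, such that with probability at least $1-e^{-ck}$ both of the following hold.*

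*(a) The test accepts every $\theta$ with $\max_i\|\theta_i-\beta_i\|\le\kappa$.*

*(b) The test rejects every $\theta$ with $\max_i\|\theta_i-\beta_i-ur^i\|\le\kappa$ for some $u$ with $1/r\le|u|\le2$.*

*The test uses fixed finite tables and $O(k)$ additions.*

*Proof.* Choose $q\ge2$ with $(1-1/q)C>\log r$, and reserve the modules whose indices are multiples of $q$. Choose $y_0$ with $\widehat W_{y_0}(1)\ne0$, and let
$$\psi(\theta,y)=1_{\{y=y_0\}}\operatorname{Re}\big(e(-\theta)/\widehat W_{y_0}(1)\big).$$
Then $\mathbb E\,\psi(\beta_i+t,Y_i)=\cos2\pi t\le1-8\|t\|^2$. Let $\sigma(\theta)$ be the average of $\psi(\theta_i,Y_i)$ over the reserved modules.

By (D), there is $c_1>0$ such that $\mathbb E\,\sigma(\beta+u\mathbf r)\le1-4c_1$ for all large $k$ and all $1/(2r)\le|u|\le3$. Indeed, rescaling $|u|$ by a power of $r^q$ into $[1,r^q]$ changes only boundedly many terms of the sum in (D). Hoeffding's inequality gives $c_2>0$ such that, for all these $u$,
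$$\mathbb P\big(\sigma(\beta)<1-c_1\big)\le e^{-c_2k},\qquad\mathbb P\big(\sigma(\beta+u\mathbf r)\ge1-3c_1\big)\le e^{-c_2k}. \tag{5}$$

Only now choose $\epsilon$, with $K_0\epsilon\le c_2/2$. Let $\ell$ be a large multiple of $q$, and let $B$ consist of the unreserved indices below $\ell$. Since $r$ is transcendental, $G_B=\mathbb T^B$ and $I/\ell=(1-1/q)C>\log r$. By ignoring fewer than $\ell$ modules, we may assume $k=m\ell$.

The test accepts $\theta$ if

- $\sigma(\theta)\ge1-2c_1$, and
- $j(\theta,Y)\ge I-2\epsilon\ell$ in at least $(1-\epsilon)m$ blocks.

Choose $\kappa$ so small that moving every phase by at most $2\kappa$ changes $\sigma$ by less than $c_1/2$ and each $j$ by less than $\epsilon\ell/2$. Allow the same errors again in evaluating the scores, so that finite tables suffice.

Statement (a) holds on $\mathcal G\cap\{\sigma(\beta)\ge1-c_1\}$, whose complement is exponentially unlikely by (3) and (5).

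Suppose (b) fails at $u$. Then every $u'$ within $\kappa r^{-k}$ of $u$ fits the window and has $\sigma(\beta+u'\mathbf r)\ge1-3c_1$. So the set of such $u'$ with $1/(2r)\le|u'|\le3$ has length at least $\kappa r^{-k}$.

The reserved modules are independent of the others. By Proposition 3.4 and (5), the expected length of this set on $\mathcal G$ is at most
$$Kr^{-k}e^{K_0\epsilon k}e^{-c_2k}\le Kr^{-k}e^{-c_2k/2}.$$
By Markov's inequality, (b) fails on $\mathcal G$ with probability at most $(K/\kappa)e^{-c_2k/2}$. ∎

Let Proposition 3.5 apply for $k\ge n_0$, and choose a window length $D\ge n_0$. We may assume $N>n_0$.

> **Algorithm 1: Window-Decode**
>
> Set $x_N=r^N/2$. For $n=N,N-1,\dots,n_0+1$:
>
> 1. Put $k=\min(n,D)$, and take the modules with periods $r^n,\dots,r^{n-k+1}$.
> 2. Cover $[x_n-r^n,x_n+r^n]$ by $O(r^k)$ candidates, with gaps at most $\kappa r^{n-k}/2$.
> 3. For each candidate, compute its phases in these modules to accuracy $\kappa/2$ and apply the test.
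> 4. Let $x_{n-1}$ be the first accepted candidate, or $x_n$ if there is none.
>
> Return $\hat x=x_{n_0}$.

*Proof of Theorem 3.1.* Suppose $|x_n-x|\le r^n$, and that (a) and (b) hold in the window of step $n$. The candidate nearest to $x$ is accepted, by (a). Every candidate has $|u|\le2$, so every accepted one has $|u|<1/r$, by (b). Hence $|x_{n-1}-x|\le r^{n-1}$.

Statements (a) and (b) do not refer to earlier decisions of the algorithm, so a union bound over steps applies. Step $n$ never moves the estimate by more than $r^n$. Therefore, for $n\ge n_0$,
$$\mathbb P(|\hat x-x|>Kr^n)\le\sum_{n<n'\le N}e^{-c\min(n',D)}.$$
Taking $D=N$ gives the first bound of the theorem, with a new constant $c$.

Taking $D$ to be a large multiple of $\log N$ adds at most $Ne^{-cD}\le N^{-A}$. There are then polynomially many candidates. All arithmetic is on $O(N)$-bit numbers, and uses $O(N)$ digits of $r$ and $O(1)$ digits of each offset.

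The converse follows from (1) and (2). ∎

## 4 A neural decoder for bounded periods

We now turn to the question of [1]. A binary neuron is a linear threshold unit. A noisy neuron gives the wrong output with a fixed probability $\epsilon_0<1/2$, independently at each update. Noise in the grid cells themselves is already part of $W$.

Some condition on the periods is necessary, since equal periods give a bounded range. A small adjustment is always enough.

**Theorem 4.1.** *Fix a channel, a rate $\rho<C$, an accuracy $\eta>0$, and $0<a\le b$. For all large $N$, any $N$ periods in $[a,b]$ can each be changed by at most $\eta$ so that there exist*

- *a recurrent network of $O(N)$ binary neurons, and*
- *a recurrent network of $O(N\log N)$ noisy binary neurons,*

*each of which recovers any $x\in[0,e^{\rho N}]$ to within $\eta$, in polynomial time, with probability at least $1-1/N$.*

By (1) and (2), no rate above $C$ is possible. If $n$ counts all neurons in the encoder and decoder, the information rate is constant with reliable decoding neurons, and of order $1/\log n$ with noisy ones. The combined rate of the discrete system in [1] is below $\log(n)/\sqrt n$.

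### Proof of the neural decoder

The idea is to place a geometric progression in the beat frequencies between modules, as is done with synthetic wavelengths in interferometry.

**The periods.** Choose a typical $r$ with $\rho<\log r<C$. Choose an integer $J\ge b$ so large that changing a frequency in $[1/b,1/a]$ by at most $1/J$ changes the period by at most $\eta$. Measure length in units of $J$. The frequencies are now $J/\lambda_i$, and each may be moved by at most 1.

Let $p_i=\lfloor J/\lambda_i\rfloor\ge1$, and let $D$ be a large multiple of $\log N$. The $p_i$ are bounded, so some value $p$ is shared by at least $2D$ modules. Give $D$ of these the frequency $p$, and another $D$ the frequency $p+1$.

Renumber the other modules by $-2D\le i\le N'$, where $N'=N-O(\log N)$. Give module $i$ the frequency
$$\omega_i=p_i+\{r^{-i}\},$$
where the braces denote the fractional part. For large $N$ we have $r^{N'}\ge e^{\rho N}$.

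**The fractional part of $x$.** At phase $\theta+\alpha_i$, the bounded variable $1_{\{Y_i=y_0\}}e(-\alpha_i)/\widehat W_{y_0}(1)$ has mean $e(\theta)$. Averaging it over each of the two special groups estimates $px$ and $(p+1)x$ modulo 1.

Subtracting the estimates gives $f\in[0,1)$ with $\|f-x\|\le\eta'$, except with probability $e^{-\Omega(D)}$. Here $\eta'$ is a constant, chosen so that $\eta'\le\eta/J$ and $\eta'\max_i\omega_i\le\kappa/4$. Condition on the special groups, and let $z$ be an integer with $|x-f-z|\le\eta'$.

**The integer part of $x$.** Since $z$ is an integer,
$$x\omega_i+\alpha_i\equiv zr^{-i}+\alpha_i'\pmod1,\qquad\alpha_i'=\alpha_i+(x-z)\omega_i.$$
The $\alpha_i'$ are independent and uniform, and the decoder knows them to within $\kappa/4$ through $\alpha_i+f\omega_i$. So these modules form a geometric grid code for $z$.

Run Algorithm 1 from $n=N'$, with $k=D$ at every step, and continue to negative $n$ until $r^n<1/2$. The modules with negative indices supply the last windows. Rounding the result gives $z$, and the output is $z+f$. For a suitable $D=O(\log N)$, the total failure probability is at most $1/(2N)$.

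**The network.** The procedure runs in polynomial time and $O(N)$ bits of space. It needs $O(N)$ fixed bits, which describe $r$, the frequencies and the offsets to the required accuracy. A Turing machine with $O(N)$ tape cells is simulated by a recurrent circuit of $O(N)$ AND, OR and NOT gates with at most two inputs. Each gate is a binary neuron. This gives the first network.

For the second, we use the clusters of [1], which go back to von Neumann [23]. Replace each neuron by $L$ noisy copies, each of which thresholds the total activity of its input clusters. Grid cell responses enter with weight $L$.

By Hoeffding's inequality, some $L=O(\log N)$ ensures that the fraction of failures in every cluster, at every one of the polynomially many steps, is within $(1-2\epsilon_0)/5$ of $\epsilon_0$. This holds with probability at least $1-1/(2N)$. Each summed input is then within $2(1-2\epsilon_0)L/5$ of its nominal value. Distinct nominal values differ by at least $(1-2\epsilon_0)L$, so thresholds placed midway reproduce the noiseless computation. The output bits are the majorities of the output clusters. ∎

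## 5 Discussion

Theorem 3.1 gives a rule for the scale ratio. In the limit of many modules, a ratio is usable when its logarithm is below the information that one module carries about its own phase. In two dimensions with independent coordinates, the theorem applies to each coordinate, and the threshold is $e^{C/2}$ for a module of total capacity $C$. These are asymptotic statements, and we make no quantitative claim for the handful of modules found in an animal.

The progression also matters for computation. With independent random periods, decoding is a one-dimensional learning-with-errors problem, a class believed to be hard [22]. With geometric periods, each scale can be checked against the next $O(\log N)$ modules. Our decoder has two costs: the degree of its running time depends on the channel and on $r$, and it needs $O(N)$ digits of $r$.

We do not have an explicit typical ratio. The explicit ratios covered here are algebraic, and for them we determine the information rate but not the error tail. We conjecture that Theorem 3.2 holds for every $r>1$. This would parallel Varjú's theorem on Bernoulli convolutions with transcendental parameter [21]. Our proof needs a bound on the mass of every small interval, which that theorem does not provide.

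## 6 Summary

Outside a set of ratios of Hausdorff dimension zero, the geometric grid code can be decoded in polynomial time at every noise level with $\log r<C$, and cannot be decoded when $\log r>C$. For algebraic ratios its information rate is $\min(\log r,C_r)$. Every analogue grid code with bounded periods is arbitrarily close to one that a linear-size neural network decodes at any prescribed rate below capacity.
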